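# Disentanglement as a Least Jacobian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allen (2024) characterises disentangled generators by two conditions: C1 on the singular vectors of the Jacobian, and C2 on the derivatives of its singular values. We ask whether the *sizes* of the singular values already decide the matter. We prove that, under a Gaussian prior, a disentangled generator has the smallest singular values, in increasing convex order, of all generators of its density. Conversely, a smooth generator that keeps this property when the prior is shifted is disentangled up to a rotation. For two factors with globally defined seams no shift is needed, by a rigidity theorem for orthogonal nets in the Gaussian plane. We also classify the spectral penalties that every disentangled generator minimises. As a result, minimising path length identifies the true factors up to a rotation, without imposing C1, C2, injectivity or the correct latent dimension on the model.

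## 1 Introduction

Many generators produce the same data density, since any map that preserves the prior can be inserted before the generator. Allen (2024) singles out the *disentangled* ones, whose latent axes map to curves, or *seams*, that carry independent one-dimensional factors of the density. These are the generators satisfying C1–C2, and their factors are identifiable among models that also satisfy C1–C2.

A model must therefore be made to satisfy both conditions. Regularisers that attempt this look at singular directions (Ramesh et al., 2018), angles between Jacobian columns (Wei et al., 2021) or second derivatives (Peebles et al., 2020). We ask whether any of that information is needed. **Given only a histogram of Jacobian singular values for each generator that fits the data, can one pick out the disentangled generator?**

One can, up to the rotation of the prior that no such histogram can detect. We prove:

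- that C1–C2 imply a *least spectrum*, so that one generator minimises every convex increasing penalty at once (Thm. 4.1);
- converses, which give a variational characterisation of disentanglement (Thms. 4.2 and 4.5);
- a classification of the spectral penalties that respect disentanglement (Thm. 5.1); and
- identifiability from the penalty alone, with a dimension-free error bound that holds even if only part of the data has seams (§6).

## 2 Background

**Notation:** $\gamma_n$ is the standard Gaussian measure on $\mathbb R^n$, and expectations are over $z\sim\gamma_n$. The standard normal distribution function is $\Phi$. For a matrix, $|\cdot|$ is the Frobenius norm and $\|\cdot\|_*$ is the sum of the singular values.

**Generators:** We call $g^*:\mathbb R^d\to\mathbb R^m$ *regular* if it is a smooth embedding whose Jacobian satisfies $|J_z|\le Ce^{C|z|}$. It defines a manifold $\mathcal M=g^*(\mathbb R^d)$ with density $p_\mu=g^*_\#\gamma_d$.

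A *generator of* $p_\mu$ is any locally Lipschitz map $g:\mathbb R^n\to\mathcal M$, for any $n\ge d$, with $g_\#\gamma_n=p_\mu$. It may be a ReLU network and need not be injective. Its Jacobian exists almost everywhere and has rank at most $d$. We write $s_1,\dots,s_d$ for the $d$ largest singular values.

**Disentanglement:** Label singular values by their latent axes, so that they may cross. Allen's conditions C1–C2 then read
$$J_z^\top J_z=\operatorname{diag}\big(a_1(z_1)^2,\dots,a_d(z_d)^2\big),\qquad a_i>0.\tag{1}$$
We call a regular $g^*$ satisfying (1) *disentangled*. Arc length along its $i$-th seam is $\phi_i(z_i)=\int_0^{z_i}a_i$, and the law of $\phi_i(z_i)$ is the $i$-th *seam density*. Gaussian, uniform and log-normal seam densities are all allowed.

**Gaussian isoperimetry for maps:** We use one recent result ([SG], Eq. 4.2 and Prop. 4.5). For $f\in L^2(\gamma_n;\mathbb R^n)$, let $\nabla\varphi$ be the gradient of a convex function with the same law as $f$. Then the Gaussian total variation of $\nabla\varphi$, measured in $\|\cdot\|_*$, is at most that of $f$.

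The former equals $\int\Delta\varphi\,d\gamma_n=\mathbb E\langle\nabla\varphi(z),z\rangle$, which is the largest correlation of $f$ with a standard Gaussian. After padding with zeros or unused variables, we obtain
$$\mathbb E\|Df\|_*\ \ge\ \mathbb E\langle f(z),w\rangle\tag{2}$$
for every locally Lipschitz $f\in L^2(\gamma_n;\mathbb R^k)$ and every $w\sim\gamma_k$ coupled with $z$.

## 3 Least Spectrum

For a function $\Psi$ on $[0,\infty)$, define
$$R_\Psi(g)=\mathbb E\sum_{i=1}^d\Psi(s_i).$$
We write $R_p$ when $\Psi(s)=s^p$. Thus $R_1$ is the mean nuclear norm. The penalty $R_2=\mathbb E|J|^2$ is a Euclidean, infinitesimal form of the path length score of Karras et al. (2019).

**Definition D1 (Least spectrum).** A generator $g$ has *least spectrum* if $R_\Psi(g)\le R_\Psi(g')$ for every generator $g'$ of the same density and every convex nondecreasing $\Psi$.

To illustrate, let the data be Gaussian with covariance $\operatorname{diag}(a_i^2)$. For any generator, the Poincaré inequality gives $\mathbb E|\nabla g_i|^2\ge a_i^2$, with equality only if $g_i$ is linear. So $R_2$ selects the PCA solution, up to a rotation. D1 asks for much more, since different penalties have no evident reason to share a minimiser.

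## 4 Disentanglement ⇔ Least Spectrum

**Theorem 4.1 (C1–C2 ⇒ least spectrum).** Every disentangled generator has least spectrum.

*Proof.* See Appendix A (each seam is stretched according to $\Psi$ before applying (2)).

Equation (1) survives a shift of the prior mean, that is, replacing $g$ by $g(\cdot+b)$. Including shifts gives an equivalence.

**Theorem 4.2 (Variational characterisation).** For a regular $g$, the following are equivalent:

(a) $z\mapsto g(Oz)$ is disentangled for some orthogonal matrix $O$;

(b) $g(\cdot+b)$ has least spectrum for every $b\in\mathbb R^d$;

(c) for some $1\le p<q$ and some $d+1$ affinely independent shifts $b$, the map $g(\cdot+b)$ minimises both $R_p$ and $R_q$ among generators of its density.

*Proof.* See Appendix B.

Thus agreement between just two penalties forces C1–C2, and in particular forces $\mathcal M$ to be flat.

**Remark 4.3 (Smoothness is needed).** Let $\pi$ be the projection onto an acute wedge in the plane. The piecewise linear homeomorphism $z+\pi(z)$ satisfies (b), as shown in Appendix A. Its top singular vectors follow the two edges of the wedge, so no rotation gives C1.

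Without shifts, one must rule out curved singular vector paths by a global argument. Local arguments based on stationarity cannot do so, as polar coordinates show. In the plane we have the following.

**Lemma 4.4 (Gaussian nets are straight).** Let $v$ be a smooth unit vector field on $\mathbb R^2$. If $\operatorname{div}(vv^\top)-vv^\top z$ is a gradient, then $v$ is constant.

**Theorem 4.5 (Two factors, one prior).** Let $d=2$ and let $g$ be regular. Suppose $g$ has a smooth field of unit right singular vectors on $\mathbb R^2$, and distinct singular values on a dense set. Then $g$ has least spectrum if and only if it is disentangled up to a rotation.

The hypothesis of the lemma also has a statistical meaning.

**Corollary 4.6 (Independent seams have straight paths).** Let $(y_1,y_2)$ be a smooth diffeomorphism from $\mathbb R^2$ onto an open rectangle, possibly unbounded, with $\nabla y_1\perp\nabla y_2$. If $y_1$ and $y_2$ are independent under $\gamma_2$, their level sets form a Cartesian grid.

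*Proofs.* See Appendix C.

In particular, suppose the singular vector paths of a two-latent generator form a global coordinate net. If its coordinates are independent, then C1 holds after one rotation.

## 5 Which Penalties Respect Seams

A penalty on singular values need not be a sum. Let $F$ be symmetric, continuous and bounded below on $[0,\infty)^d$, and $C^2$ on $(0,\infty)^d$.

**Theorem 5.1 (Classification).** Every disentangled generator minimises $\mathbb EF(s_1,\dots,s_d)$ among generators of its density if and only if $F=\sum_i\Psi(s_i)$ with $\Psi$ convex and nondecreasing.

*Proof.* See Appendix D.

So, for $p>0$, the penalty $R_p$ qualifies exactly when $p\ge1$. For $d\ge2$, the unsquared norm $\mathbb E|J|$ does not qualify.

**Remark 5.2 (Injectivity does not help below $p=1$).** Let $g^*(z)=\operatorname{diag}(a,b)z$ with $a>b$, and work in the coordinates $(\Phi(z_1),\Phi(z_2))$, where the prior is uniform. The matrix
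$$Q=\begin{pmatrix}0&-\sqrt{b/a}\\ \sqrt{a/b}&0\end{pmatrix}$$
is a quarter turn of a family of concentric ellipses. Apply it inside a small such ellipse centred at $(\frac12,\frac12)$. Undo the turn smoothly across a shell of relative width $\varepsilon$.

This diffeomorphism preserves the prior. As the ellipse shrinks, $R_p$ falls inside it by $a^p+b^p-2(ab)^{p/2}>0$ per unit mass. On the same scale, the shell costs $O(\varepsilon^{1-p})$. So $g^*$ is not a minimiser for $0<p<1$.

## 6 Identifiability

We now ask whether an entangled generator can tie with the disentangled one.

**Theorem 6.1 (Identifiability from singular values).** Let $g^*$ be disentangled and let $g$ generate the same density. Suppose that either

(i) $R_\Psi(g)=R_\Psi(g^*)<\infty$ for one strictly convex nondecreasing $\Psi$; or

(ii) $R_1(g)=R_1(g^*)$ and $g$ is injective.

Then $g(z)=g^*(Oz)$ for a constant $d\times n$ matrix $O$ with orthonormal rows.

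*Proof.* See Appendix E.

Thus a minimiser is smooth and ignores all surplus latent directions. Penalising the speed of axis traversals also removes the rotation.

**Corollary 6.2 (Axis alignment).** Suppose no two seam densities of $g^*$ are Gaussian with the same variance. For $1<p<2$, the generators of $p_\mu$ that minimise $\mathbb E\sum_{j=1}^n|\partial_jg|^p$ are exactly
$$g(z)=g^*(\pm z_{j_1},\dots,\pm z_{j_d}),\qquad j_1,\dots,j_d\text{ distinct}.$$
The same holds for $p=1$ among injective generators.

*Proof.* By strict concavity of $x^{p/2}$, we have $\sum_j|\partial_jg|^p\ge\sum_is_i^p$, with equality exactly when $J^\top J$ is diagonal. By Thms. 4.1 and 6.1, the minimisers are the maps $g^*(Oz)$ for which $O^\top\operatorname{diag}(a_i^2)O$ is always diagonal.

No two $a_i$ are the same constant, so at some point they take distinct values. There, the rows of $O$ are eigenvectors of a diagonal matrix for simple eigenvalues. They are therefore signed coordinate vectors. ∎

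Data may have only a few seams, and training may only approach the optimum. The path length penalty tolerates both.

**Theorem 6.3 (Partial and approximate recovery).** Let $g^*$ be regular on $\mathbb R^d\times\mathbb R^{d'}$, with
$$J^\top J=\operatorname{diag}(a_i(z_i)^2)\oplus G(z'),$$
where $a_i\ge c>0$ and $G$ is arbitrary. Let $g$ be a generator of its density whose $R_2$ is within $\Delta$ of the infimum over all generators. Write $(h,h')=(g^*)^{-1}\circ g$. Then, for some $O$ with orthonormal rows,
$$\mathbb E|h(z)-Oz|^2\le2\Delta/c^2 .$$

*Proof.* See Appendix E.

Each factor that has a seam is therefore close to a linear function of the model's latents, whatever the rest of the data looks like.

## 7 Related Work

Horan et al. (2021) prove identifiability for locally isometric models, and Buchholz & Schölkopf (2025) study its robustness. Gresele et al. (2021), Buchholz et al. (2022) and Simon et al. (2026) study models with orthogonal Jacobian columns. These works, like Allen (2024), constrain the learned model to share the structure of the truth, exactly or approximately. We assume that structure only of the data. Rhodes & Lee (2021) and Scarvelis & Solomon (2024) use $L_1$ and nuclear norm Jacobian penalties in representation learning.

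Klindt et al. (2026, Thm. 5) show that Gaussian-preserving diffeomorphisms of least Dirichlet energy are orthogonal maps. This is Thm. 6.1 for $g^*$ the identity and $p=2$.

The closest mathematical work is [SG], which supplies (2) and hence the case $p=1$ of Thm. 4.1. Its Prop. 4.5 shows that the nuclear norm is, up to scale, the only orthogonally invariant *norm* that convex gradients always minimise. The proof varies a product map along a Gaussian-preserving flow, as we do in Appendix D. Thm. 5.1 goes beyond norms and finds an infinite-dimensional cone of valid penalties.

For $p\ge2$, Thm. 4.1 also follows by applying the rearrangement inequality of Ehrhard (1984) to each seam coordinate. That argument fails for $p<2$, where the comparison between row norms and singular values reverses.

Without the Gaussian weight, the nets of Lemma 4.4 are the equiareal patterns of plane plasticity (Sadowsky, 1941). Blow-up along characteristics goes back to Lax (1964), and Gevirtz (1992) studies planar maps with prescribed singular values by characteristics. The Gaussian weight couples the two characteristic equations. We remove the coupling and compare with a straight ray from the origin.

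## 8 Conclusion

When data have seams, the disentangled generator is the one that stretches the prior least, by every convex measure of stretch. C1 and C2 then follow from minimising a first-order penalty that mentions neither.

Our results concern generators that fit the population density exactly, and we report no experiments. We have not proved a single-prior converse for $d\ge3$, or uniqueness at $p=1$ for non-injective generators.

## A Proof of Least Spectrum

**(Preliminaries)** Let $g^*$ be disentangled and let $g$ generate its density. Put
$$h=(g^*)^{-1}\circ g,\qquad u=(\phi_i(h_i))_i,\qquad A=\operatorname{diag}(a_i(h_i)).$$
Then $h$ is locally Lipschitz with law $\gamma_d$, and $Du=A\,Dh$. By (1), $Du$ has singular values $s_1,\dots,s_d$. By monotone convergence it suffices to treat Lipschitz $\Psi$. We write $\Psi'$ for the right derivative.

**(Stretching the seams)** Let $W=\Psi'(A)$, and choose $\tilde\phi_i$ with $\tilde\phi_i'=a_i\Psi'(a_i)$. The map $f=(\tilde\phi_i(h_i))_i$ is locally Lipschitz and square integrable. Since each $h_i$ has a density, the chain rule gives $Df=W\,Du$ almost everywhere. Apply (2) with $w=h$ and integrate by parts:
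$$\mathbb E\|W\,Du\|_*\ \ge\ \sum_i\mathbb E\big[h_i\tilde\phi_i(h_i)\big]=\mathbb E\operatorname{tr}(WA).\tag{3}$$

**(Convexity)** The matrix function $\mathcal F(X)=\sum_i\Psi(s_i(X))$ is convex, and strictly convex if $\Psi$ is. If $M$ has orthonormal rows, then $WM$ is a subgradient of $\mathcal F$ at $AM$ (Lewis, 1995). At each point choose such an $M$ with $\langle M,W\,Du\rangle=\|W\,Du\|_*$. Then
$$\begin{aligned}\mathcal F(Du)&\ge\mathcal F(AM)+\langle WM,Du-AM\rangle\\&=\sum_i\Psi(a_i(h_i))+\|W\,Du\|_*-\operatorname{tr}(WA).\end{aligned}\tag{4}$$
Taking expectations and using (3) proves Thm. 4.1. ∎

**(Remark 4.3)** Take $u=g$ and $A=I+D\pi(h)$, where $D\pi$ is an orthogonal projector almost everywhere. The map
$$\tilde\phi=\Psi'(1)\,\mathrm{id}+\big(2\Psi'(2)-\Psi'(1)\big)\pi$$
has Jacobian $\Psi'(A)A$ at $h$, so (3) and (4) hold unchanged. Up to an additive constant, shifting the prior only translates the wedge.

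## B Proof of the Variational Characterisation

For a penalty $F$ as in §5, and right singular vectors $v_i$ of $J$, define
$$T=\sum_is_i\,\partial_iF\;v_iv_i^\top .$$
This is $J^\top$ times the gradient of $J\mapsto F(s(J))$. For $R_p$ it equals $p(J^\top J)^{p/2}$.

**Lemma B.1 (Stationarity).** Let $g$ be regular. Suppose $g(\cdot+b)$ minimises $\mathbb EF$, with finite value, among generators of its density. Then $\operatorname{div}T-T(z-b)$ is a gradient. If this holds for $d+1$ affinely independent $b$, then $\partial_kT_{ij}$ is symmetric in all three indices.

*Proof.* Let $\rho$ be the density of $N(b,I)$. Let $\xi$ be smooth and compactly supported, with $\operatorname{div}(\rho\xi)=0$. Its flow $X_\tau$ preserves $\rho$, so $g\circ X_\tau$ is a competitor. After a change of variables, its penalty is
$$\int F\big(s(J\cdot DX_\tau\circ X_\tau^{-1})\big)\rho .$$
Differentiating at $\tau=0$ gives
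$$0=\int\langle T,D\xi\rangle\rho=-\int\big(\operatorname{div}T-T(z-b)\big)\cdot\rho\xi .$$
A field that annihilates all compactly supported divergence-free fields is a gradient.

Subtracting the conditions for different $b$ shows that $Te$ is a gradient for every constant vector $e$. Since $T$ is symmetric, the last claim follows. ∎

**Proof of Thm. 4.2.** Thm. 4.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c), and put $B=(J^\top J)^{p/2}$ and $r=q/p>1$. By Lemma B.1, both $\partial_kB_{ij}$ and $\partial_k(B^r)_{ij}$ are fully symmetric.

**(Local form)** At a given point, use an eigenbasis of $B$, with eigenvalues $\beta_i$. Then
$$\partial_k(B^r)_{ij}=\delta(\beta_i,\beta_j)\,\partial_kB_{ij},$$
where $\delta$ is the divided difference of $x^r$. It is strictly increasing in each argument. Exchanging indices shows that $\partial_kB_{ij}=0$ unless $\beta_i=\beta_j=\beta_k$.

Let $\Omega$ be the dense open set on which the multiplicities are locally constant. There the spectral projectors $P_l$ are smooth. For distinct eigenvalues they satisfy
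$$(\beta_l-\beta_j)P_j\,\partial_kP_l=P_j(\partial_kB)P_l=0 .$$
So the projectors are locally constant. In a fixed local eigenbasis, $\partial_k\beta_i=\partial_iB_{ki}=0$ for $k\ne i$. Near each point of $\Omega$ we therefore have
$$B=\sum_i\beta_i(v_i\cdot z)\,v_iv_i^\top\tag{5}$$
with constant orthonormal $v_i$. It remains to show that one basis works everywhere.

**(Propagation)** Suppose $\partial_vB(z_0)=c\,vv^\top$ for a unit vector $v$ and $c\ne0$. Near $z_0$, the matrix $\partial_vB$ has a simple eigenvalue $\tilde c$ close to $c$, with a smooth unit eigenvector $\tilde v$.

On $\Omega$, equation (5) shows that $\tilde v$ is one of the $\pm v_i$, so $D\tilde v=0$. By density, $\tilde v=v$ near $z_0$. Using (5) and density again, $\partial_vB=\tilde c\,vv^\top$ and $\nabla\tilde c\parallel v$ near $z_0$.

Hence the set where $\partial_vB=c\,vv^\top$ is both open and closed in the hyperplane $z_0+v^\perp$. It is the whole hyperplane.

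**(One basis)** Two such hyperplanes with non-parallel normals $v,v'$ must meet. At a common point, symmetry gives $(\partial_vB)v'=(\partial_{v'}B)v$, that is,
$$c\,(v\cdot v')\,v=c'(v\cdot v')\,v'.$$
Thus $v\perp v'$. So the vectors $v_i$ that occur anywhere in (5) with $\beta_i'\ne0$ form, up to sign, a single orthonormal family.

Extend this family to a basis. By (5) and density, the only non-constant entries of $B$ are the diagonal entries belonging to the family, and each depends only on its own coordinate. Each member of the family is an eigenvector of $B$ somewhere, so the other entries in its row vanish. Diagonalising the remaining constant block gives (1). ∎

## C Proofs for Two Factors

**Proof of Lemma 4.4.** Let $e=(\cos\vartheta,\sin\vartheta)$ be $v$ turned through $\pi/4$, and let $f$ be $e$ turned through $\pi/2$. Put
$$\kappa=\partial_e\vartheta,\qquad\lambda=\partial_f\vartheta,\qquad x=z\cdot e,\qquad y=z\cdot f .$$

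**(Characteristic equations)** We have $2vv^\top=I-(ef^\top+fe^\top)$ and $\operatorname{div}(ef^\top+fe^\top)=-2\kappa e+2\lambda f$. The hypothesis therefore says that
$$(-2\kappa-y)\,e+(2\lambda-x)\,f$$
has zero curl. So does $\nabla\vartheta=\kappa e+\lambda f$. We use the identities
$$\operatorname{curl}(Pe+Qf)=\partial_eQ-\partial_fP+\kappa P+\lambda Q,\qquad\partial_ex=1+\kappa y,\qquad\partial_fy=1-\lambda x .$$
Adding and subtracting the two curl equations gives
$$\partial_e\lambda=-\lambda^2+\tfrac12(\kappa y+\lambda x),\qquad\partial_f\kappa=\kappa^2+\tfrac12(\kappa y+\lambda x).\tag{6}$$
The hypothesis is unchanged by a quarter turn of the frame $(e,f)$.

**(Curves through the origin)** Let $z(t)$ be the integral curve of $e$ with $z(0)=0$. It has unit speed and exists for all $t$. Along it, $\psi=x/2-\lambda$ satisfies
$$\psi'=\tfrac12+\psi\,(\psi-x/2),$$
because the terms in $\kappa$ cancel. Replacing $(e,f)$ by $(-e,-f)$ changes the sign of $\psi$, so we may assume $\psi(0)\ge0$. Since $\psi'=\frac12$ at any zero, $\psi>0$ for $t>0$.

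For $t\ge0$ we have $x\le|z(t)|\le t$. Hence $\chi=\psi-t/2$ satisfies
$$\chi'=\psi\Big(\chi+\frac{t-x}{2}\Big)\ge\psi\chi,\qquad\chi(0)\ge0 .$$
It follows that $\chi\ge0$, and then that $\chi'\ge\chi^2$. Any positive value would blow up in finite time, so $\chi\equiv0$. The equation now forces $x=t$.

Thus the curve is a straight ray, on which $\kappa=\lambda=0$. Also $\psi(0)=0$, so the same argument applies to $-e$. By a quarter turn it applies to $\pm f$. After rotating coordinates, $\vartheta=0$ and $\nabla\vartheta=0$ on both axes.

**(The rest of the plane)** Let $K_c=\{z_1,z_2\ge0,\ z_1+z_2\le c\}$, and suppose $\nabla\vartheta=0$ on $K_c$. This holds for $c=0$. For small $\varepsilon$ we have $|\vartheta|<\pi/8$ on $K_{c+\varepsilon}$.

From any point of $K_{c+\varepsilon}$, follow $-e$ or $-f$. The sum $z_1+z_2$ falls at rate at least $\frac12$. Within length $2\varepsilon$, and without leaving $K_{c+\varepsilon}$, we reach $K_c$ or an axis, where $\kappa=\lambda=0$.

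Let $N=\max_{K_{c+\varepsilon}}(|\kappa|+|\lambda|)$. Integrating (6) gives $N\le C\varepsilon N$, with $C$ independent of small $\varepsilon$. So $N=0$ for small $\varepsilon$. The set of admissible $c$ is also closed, hence is $[0,\infty)$. The other quadrants follow by quarter turns. ∎

**Proof of Thm. 4.5.** One direction is Thm. 4.1. Suppose $g$ has least spectrum. For $\theta\in C_c^\infty(0,\infty)$, write $\theta(s)/s=\Psi_1'(s)-\Psi_2'(s)$, with each $\Psi_j$ smooth, Lipschitz, convex and nondecreasing. Lemma B.1 and linearity show that $\operatorname{div}T-Tz$ is a gradient for
$$T=\theta(s_1)v_1v_1^\top+\theta(s_2)v_2v_2^\top .$$

Near a point where $s_1\ne s_2$, choose $\theta=1$ near $s_1$ and $\theta=0$ near $s_2$. Then $\operatorname{div}(v_1v_1^\top)-v_1v_1^\top z$ has zero curl there, and by density everywhere. By Lemma 4.4, $v_1$ is constant. This gives C1 after a rotation.

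Choose instead $\theta(s)=s$, and then $\theta(s)=s^2$, near $s_1$. The condition $\partial_2(\partial_1-z_1)\theta(s_1)=0$ gives
$$\partial_1\partial_2s_1=z_1\,\partial_2s_1,\qquad\partial_1s_1\,\partial_2s_1=0 .$$
On an open set where $\partial_2s_1\ne0$, we would have $\partial_1s_1=0$ and hence $z_1=0$, which is impossible. So $\partial_2s_1=0$, and likewise $\partial_1s_2=0$. This is C2. ∎

**Proof of Corollary 4.6.** Reparametrise each $y_i$ to be uniform on $(0,1)$. Write $\partial z/\partial y_1=Hv$ with $|v|=1$ and $H>0$. This field locally preserves $\gamma_2$, so
$$\operatorname{div}v-z\cdot v=-\partial_v\log H .$$
In orthogonal coordinates, $\partial_vv$ is the component of $-\nabla\log H$ normal to $v$. Hence $\operatorname{div}(vv^\top)-vv^\top z=-\nabla\log H$, and Lemma 4.4 applies. ∎

## D Proof of the Classification

Sufficiency is Thm. 4.1. Suppose every disentangled generator minimises $\mathbb EF$.

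**(Additivity)** Take $g^*(z)=(\phi_i(z_i))_i$, with each $a_i$ smooth, positive and constant outside a compact set. All its shifts are disentangled. The tensor $T$ is diagonal, so Lemma B.1 gives, for $i\ne j$,
$$0=\partial_iT_{ij}=\partial_jT_{ii}=a_i\,a_j'\;\partial_i\partial_jF(a_1,\dots,a_d).$$
The values of the $a_i$ and $a_j'$ at a point can be chosen freely. Hence all mixed partials of $F$ vanish. By symmetry and continuity, $F=\sum_i\Psi(s_i)$.

**(Convexity)** Fix $a>0$ and a Lipschitz function $\theta$ of period one. Using an extra latent $z_0$, define
$$g_\varepsilon=\Big(a\big[z_1+\varepsilon\theta(U)\big],\,z_2,\dots,z_d\Big),\qquad U=z_1/\varepsilon+\Phi(z_0)\pmod 1 .$$
The variable $U$ is uniform and independent of $z_1$. So $z_1+\varepsilon\theta(U)$ has a smooth density $e^{-V}$. Here $1-V''$ is a conditional variance of $\varepsilon\theta(U)$, which gives $1-C\varepsilon^2\le V''\le1$.

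Let $\phi_\varepsilon$ be the increasing map from $\gamma_1$ to this law. The contraction theorem of Caffarelli (2000), applied in both directions, gives
$$1\le\phi_\varepsilon'\le(1-C\varepsilon^2)^{-1/2}.$$
The disentangled generator $(a\phi_\varepsilon(z_1),z_2,\dots,z_d)$ has the same density as $g_\varepsilon$. Compare their penalties and let $\varepsilon\to0$:
$$\Psi(a)\le\int_0^1\Psi\big(a\,|1+\theta'(t)|\big)\,dt .$$
Taking $\theta'$ two-valued gives the convexity inequality for $\Psi(|\cdot|)$ at every positive barycentre. Evenness and continuity give it at all barycentres. An even convex function is nondecreasing on $[0,\infty)$. ∎

## E Identifiability Proofs

We use the notation of Appendix A.

**Proof of Thm. 6.1.** It suffices to show that $Dh\,Dh^\top=I$ almost everywhere. Each $h_i$ then attains equality in the Gaussian Poincaré inequality, so $h=Oz$ with $OO^\top=I$.

**(Case i)** Split $\Psi=\Psi_1+\Psi_2$, with $\Psi_1'=\arctan\Psi'$. Both parts are convex and nondecreasing, so equality holds in Thm. 4.1 for each. The function $\Psi_1$ is Lipschitz and strictly convex, and (4) must be an equality almost everywhere. Hence $Du=AM$, that is, $Dh=M$.

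**(Case ii)** Put $S=(Du\,Du^\top)^{1/2}$. The hypothesis is
$$\mathbb E\operatorname{tr}S=\mathbb E\operatorname{tr}A=\mathbb E\langle u,h\rangle .$$
Let $\eta$ be smooth and compactly supported in $\prod_i\phi_i(\mathbb R)$, and set $f_\tau=(u,\tau\eta(u))$. Write $Du=SM$, where $M$ has orthonormal rows. Then $Df_\tau=XY$ with $X=\binom{I}{\tau\nabla\eta^\top}S^{1/2}$ and $Y=S^{1/2}M$. Since $\|XY\|_*\le\frac12(|X|^2+|Y|^2)$,
$$\|Df_\tau\|_*\le\operatorname{tr}S+\tfrac{\tau^2}{2}\,\nabla\eta^\top S\,\nabla\eta.\tag{7}$$

For a lower bound, put $\xi=(\nabla\eta)\circ\phi$ and $\delta\xi(h)=h\cdot\xi-\operatorname{div}\xi$. Let $z_0$ be an independent standard normal variable. The flow
$$\dot h=-z_0\,\xi(h),\qquad\dot z_0=\delta\xi(h)$$
preserves $\gamma_{d+1}$. Its value $w_\tau$ at time $\tau$ is therefore standard Gaussian, with components
$$h-\tau z_0\xi+\tfrac{\tau^2}{2}\big(z_0^2\,\partial_\xi\xi-\xi\,\delta\xi\big)+O(\tau^3),\qquad z_0+\tau\,\delta\xi+O(\tau^2).$$
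The constants in the remainders grow at most polynomially in $z_0$. Gaussian integration by parts gives
$$\mathbb E\big[u\cdot(\partial_\xi\xi-\xi\,\delta\xi)\big]=-\mathbb E[\xi^\top A\xi],\qquad\mathbb E[\eta(u)\,\delta\xi]=\mathbb E[\xi^\top A\xi].$$
Hence
$$\mathbb E\langle f_\tau,w_\tau\rangle=\mathbb E\langle u,h\rangle+\tfrac{\tau^2}{2}\,\mathbb E[\nabla\eta^\top A\,\nabla\eta]+O(\tau^3).$$
Comparing this with (7) through (2) yields $\mathbb E[\nabla\eta^\top(S-A)\nabla\eta]\ge0$.

Fix a smooth cutoff $\zeta$ and a vector $e$. Apply the last inequality to $\eta=\zeta(u)\cos(Ne\cdot u)/N$ and to its sine counterpart. Adding the two and letting $N\to\infty$ gives
$$\mathbb E\big[\zeta(u)^2\,e^\top(S-A)e\big]\ge0 .$$
Thus $\mathbb E[S\mid u]\succeq A$. The traces have equal means, so equality holds. Since $g$ is injective, $S$ is a function of $u$. Therefore $S=A$, and $Dh\,Dh^\top=I$. ∎

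**Proof of Thm. 6.3.** The block form of the metric gives
$$R_2(g)=\sum_i\mathbb E\big[a_i(h_i)^2|\nabla h_i|^2\big]+\mathbb E\operatorname{tr}\big(Dh'^\top G(h')\,Dh'\big).$$
With $d$ fresh latents $\tilde z$, the map $g^*(\tilde z,h'(z))$ generates the same density and has the same second term. Hence
$$\sum_i\mathbb E\big[a_i(h_i)^2(|\nabla h_i|^2-1)\big]\le\Delta .$$

Put $\omega=a_i^2-c^2\ge0$. Applying (2) to a primitive of $\omega$ composed with $h_i$ gives $\mathbb E[\omega(h_i)(|\nabla h_i|-1)]\ge0$. Since $x^2-1\ge2(x-1)$, we obtain
$$\mathbb E|Dh|^2-d\le\Delta/c^2 .$$

Write $h=Lz+r$, where $r$ contains the Hermite terms of degree at least two. Then $d=|L|^2+\mathbb E|r|^2$ and $\mathbb E|Dh|^2\ge|L|^2+2\mathbb E|r|^2$. So $\mathbb E|r|^2\le\Delta/c^2$.

Finally, $LL^\top=I-\mathbb E[rr^\top]$, so the singular values $\sigma_i$ of $L$ lie in $[0,1]$. A polar factor $O$ of $L$ satisfies
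$$|L-O|^2=\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=\mathbb E|r|^2 .$$
Therefore $\mathbb E|h-Oz|^2=|L-O|^2+\mathbb E|r|^2\le2\Delta/c^2$. ∎
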